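# Sharp bounds on the violation of several quasi-Newton equations by positive definite updates

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Vlček and Lukšan (2020) measure the violation of the stored quasi-Newton equations by a positive semidefinite matrix, and their first update minimizes its trace. We determine how far this update can be improved in the Frobenius and spectral norms. The comparison is with all symmetric positive definite matrices that satisfy the same latest equations exactly, under the same nonsingularity assumption. In the Frobenius norm, the update is optimal up to the factor 2, and this constant is sharp. In the spectral norm, its worst-case factor is $(\pi^{-2}+o(1))\ln^2 n$, where $n$ equations may be violated. If the trace may exceed its minimum by the factor $1+\eta$, the best spectral factor that any update can guarantee is $(\pi^{-2}+o(1))\ln^2\min[n,1/\eta]$ as this minimum grows, and we construct an update that attains it. For their second update no finite factor exists, even with five stored pairs. All lower bounds occur in runs of their algorithm on smooth uniformly convex functions, provided that its singularity tolerances are small enough.

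**Keywords:**
Variable metric methods, multiple secant equations, block BFGS update, triangular truncation, lower bounds

## 1 Introduction

In this paper we ask how closely a symmetric positive definite matrix can satisfy several quasi-Newton (QN) equations at once. The question arises in variable metric methods for minimizing $f:\mathcal R^N\to\mathcal R$, which iterate

$$x_{k+1}=x_k+s_k,\qquad s_k=-t_kH_kg_k,\qquad g_k=\nabla f(x_k).$$

A limited-memory method keeps the $m$ latest vectors $s_k$ and $y_k=g_{k+1}-g_k$ as the columns of matrices $S$ and $Y$. For symmetric $H$, the QN equations $HY=S$ force $A=S^TY$ to be symmetric, which is usually false for nonquadratic $f$. The remedies include perturbing the data [13], weighted and least-squares fitting [6, 14], and perturbing the update [10].

Vlček and Lukšan [15] impose the $\mu$ latest equations exactly and measure the violation of the other $n=m-\mu$ equations by

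$$\Delta(H)=(HY-S)^TH^{-1}(HY-S).\tag{1.1}$$

The trace of $\Delta$ is the total violation over the stored pairs. Its spectral norm is the largest violation over the combined pairs $(Sc,Yc)$, $|c|=1$. The first update $H^{(1)}$ of [15] minimizes the trace. The second update $H^{(2)}$ minimizes both the trace and the Frobenius norm, but under additional recursive constraints. This leaves open how much can be gained in other norms, or without those constraints.

Let $A$ be nonsingular. Denote by $\nu_T,\nu_F,\nu_S$ the least trace, Frobenius norm and spectral norm of $\Delta(H)$ over all symmetric positive definite $H$ satisfying the $\mu$ latest equations, which we assume to be solvable. We prove that

$$\|\Delta(H^{(1)})\|_F\le 2\,\nu_F,\tag{1.2}$$

and that no smaller constant is valid for all $n$. For the spectral norm we bound the performance of every possible update. Given $0\le\eta\le1$, let $\kappa(n,\eta)$ be the infimum of the numbers $\kappa$ such that, for all data, some such $H$ satisfies

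$$\operatorname{Tr}\Delta(H)\le(1+\eta)\,\nu_T,\qquad\|\Delta(H)\|\le\kappa\,\nu_S .$$

Our main result is

$$\kappa(n,\eta)=\Big(\frac1{\pi^2}+o(1)\Big)\lambda^2\quad\text{as}\quad\lambda=\ln\min[n,1/\eta]\to\infty,\tag{1.3}$$

where $1/0=\infty$. The case $\eta=0$ gives the worst-case factor of $H^{(1)}$. We know of no earlier comparison of these measures of violation.

The closest results concern approximation by triangular matrices. Triangular truncation has norm $\pi^{-1}\ln n+O(1)$ with respect to the spectral norm [1] (see [11] for related multipliers), and norm $\sqrt2$ on the Schatten 4-class [12]. These facts suggest the constants in (1.2) and (1.3), and our examples use the classical test matrices of that theory. For the triangular problem, the mixed bounds originating with Kaftal, Larson and Weiss [9], see also [3], give the factors $1+\eta$ and $1+1/\eta$ for the squared norms. Our problem is nonlinear and has no triangular structure, and the dependence on $\eta$ in (1.3) is logarithmic, with a sharp constant.

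Section 2 recalls the two updates. In Section 3 we construct runs of the algorithm in [15] which give the lower bounds, including an unbounded factor for $H^{(2)}$. These runs require sufficiently small singularity tolerances. The matching upper bounds are proved in Section 4.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle P,Q\rangle=\operatorname{Tr}P^TQ$, and $\sigma_1(P)\ge\sigma_2(P)\ge\dots$ for singular values. The symbol $\circ$ denotes the entrywise product, $\succeq$ the semidefinite order, and $\mathcal S_i$ the set of symmetric positive definite matrices of order $i$. The standard matrix inequalities that we use can be found in [8].

## 2 The minimum-violation updates

Split $S=[S_{(1)},S_{(2)}]$ and $Y=[Y_{(1)},Y_{(2)}]$, where the second blocks have $\mu$ columns, $0<\mu<m$, and partition $A$ accordingly. As in [15], we assume throughout that $A$ is nonsingular and $A_{22}\in\mathcal S_\mu$. We call $H$ *admissible* if $H\in\mathcal S_N$ and $HY_{(2)}=S_{(2)}$.

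Both updates have the form

$$SXS^T+\big(I-SA^{-T}Y^T\big)H^I\big(I-YA^{-1}S^T\big),\qquad X\in\mathcal S_m,\tag{2.1}$$

with a given $H^I\in\mathcal S_N$. We use the following facts from Section 3.1 of [15]. The violation of (2.1) is $A^TXA+X^{-1}-A-A^T$. The admissible matrices (2.1) are parametrized by the leading block $Z=X_{11}$, which ranges over $\mathcal S_n$. Their violation is $\operatorname{diag}[\Gamma(Z),0]$, where

$$\Gamma(Z)=C^TZC+Z^{-1}-C-C^T+F,\tag{2.2}$$

$$C=A_{11}-A_{12}A_{22}^{-1}A_{21},\qquad F=(A_{12}-A_{21}^T)A_{22}^{-1}(A_{12}^T-A_{21})\succeq0,$$

and $C$ is nonsingular. The update $H^{(1)}$ uses $Z_1=(CC^T)^{-1/2}$, the unique minimizer of $\operatorname{Tr}\Gamma$.

The update $H^{(2)}$ uses $X=U_A^{-T}U_A^{-1}$. Here $A=U_AL_A$, where $U_A$ is upper triangular, $L_A$ is lower triangular, and both have the same positive diagonal.

The next lemma shows that nothing is gained outside the family (2.1).

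**Lemma 2.1.** *For every admissible $H$ there is $Z\in\mathcal S_n$ with $\Delta(H)\succeq\operatorname{diag}[\Gamma(Z),0]$.*

**Proof.** Let $X=(S^TH^{-1}S)^{-1}$. Then $H^{-1/2}SXS^TH^{-1/2}$ is an orthogonal projector, so $H\succeq SXS^T$ and

$$\Delta(H)=Y^THY+X^{-1}-A-A^T\succeq A^TXA+X^{-1}-A-A^T.$$

The matrix (2.1) with this $X$ is admissible, since it maps $Y_{(2)}$ to $SXS^TH^{-1}S_{(2)}=S_{(2)}$. □

Thus $\nu_T,\nu_F,\nu_S$ are the minima of the three norms of $\Gamma(Z)$. They are attained, because $\operatorname{Tr}\Gamma(Z)\to\infty$ as $\|Z\|+\|Z^{-1}\|\to\infty$. They are positive if $A\ne A^T$.

Algorithm 5.1 of [15] has two variants, methods 1 and 2, which use $H^{(1)}$ and $H^{(2)}$ respectively. It starts with $H_0=I$ and takes $H^I=(s^Ty/y^Ty)I$ for the latest pair. Its stepsizes satisfy the Wolfe conditions, with a sufficient decrease constant below $1/2$. We need two properties, which can be read from its Steps 3–8.

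- If $s_k^Ty_{k-1}=s_{k-1}^Ty_k=0$, the corrections for conjugacy change no vector, and $\mu=2$ is selected.
- All tests for accepting the update hold for $A$ near a given positive diagonal matrix, provided that the *singularity tolerances* $\varepsilon_D,\varepsilon_E,\varepsilon_F,\delta_7$ are small enough.

## 3 Lower bounds

In this section rows and columns are numbered from zero, and $\Lambda_j=\operatorname{diag}[1,\rho,\dots,\rho^{j-1}]$ with $0<\rho<1$.

### 3.1 Runs with prescribed asymmetry

We first show that the skew-symmetric part of $A$ can be prescribed almost freely, even with unit stepsizes and exact line searches.

**Lemma 3.1.** *Let $K\in\mathcal R^{m\times m}$ be skew-symmetric with $K_{k-1,k}=0$ for all $k$. Consider either method with memory $m$ and with singularity tolerances small enough in terms of $m$ and $\rho$. For all small $\varepsilon>0$ there are a uniformly convex $f\in C^\infty(\mathcal R^{m+1})$ and a point $x_0$ such that*

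*(a) in each of the first $m$ iterations, $t_k=1$ minimizes $f$ along the search line and satisfies the Wolfe conditions;*

*(b) after these iterations $A-A^T=\varepsilon K$, and $A\to\Lambda_m^2$ as $\varepsilon\to0$;*

*(c) $\nabla^2f\to J$ uniformly as $\varepsilon\to0$, where $J\in\mathcal S_{m+1}$ depends only on $m$ and $\rho$, and $J\to I$ as $\rho\to0$.*

**Proof.** (i) We begin with $\varepsilon=0$. Let $u_0,\dots,u_m$ be the coordinate vectors, $\theta=1-\rho^2$ and $\beta=\rho/\sqrt\theta$. Define $L$ by $Lu_k=u_k-\beta u_{k+1}$ for $k<m$ and $Lu_m=u_m$. Put

$$J=L\operatorname{diag}[1,\theta^{-1},\dots,\theta^{-m}]L^T,\qquad f(x)=\tfrac12x^TJx,\qquad x_0=-J^{-1}u_0 .$$

We claim that unit steps give

$$g_k=-\beta^ku_k,\qquad s_k=(\theta\beta)^kL^{-T}u_k,\qquad y_k=\beta^kLu_k .$$

These vectors satisfy $y_k=Js_k=g_{k+1}-g_k$, $S^TY=\Lambda_m^2$, and $s_i^Tg_k=0$ for $i<k$. Also $s_0=-g_0$. For $k\ge1$ we have $H^I=\theta^kI$, and the only stored $y_i$ not orthogonal to $g_k$ is $y_{k-1}$. Hence (2.1) gives

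$$-H_kg_k=-\theta^k\Big(g_k-\frac{y_{k-1}^Tg_k}{y_{k-1}^Ts_{k-1}}s_{k-1}\Big)=(\theta\beta)^k\big(u_k+\beta L^{-T}u_{k-1}\big)=s_k,$$

which proves the claim.

(ii) For $\varepsilon>0$ we keep $x_0,g_0$ and define recursively $s_k=-H_kg_k$, $x_{k+1}=x_k+s_k$, $y_k=Js_k+z_k$ and $g_{k+1}=g_k+y_k$. Here $H_k$ is computed by the algorithm, and $z_k\in\operatorname{span}\{s_0,\dots,s_k\}$ is determined by

$$s_i^Ty_k=s_k^Ty_i+\varepsilon K_{ik}\quad(i<k),\qquad s_k^Ty_k=-s_k^Tg_k.\tag{3.1}$$

The last equation says that $s_k^Tg_{k+1}=0$. Therefore $s_k^Ty_{k-1}=-g_k^TH_ky_{k-1}=-g_k^Ts_{k-1}=0$, and then $s_{k-1}^Ty_k=0$ by (3.1). So the corrections are trivial and $\mu=2$. While at most two pairs are stored, $A$ is diagonal and $X=A^{-1}$.

For $\varepsilon=0$ the steps are linearly independent and $z_k=0$. By induction on $k$, all quantities are well defined for small $\varepsilon$ and continuous at $\varepsilon=0$, and the updates are accepted. This gives (b).

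(iii) Let $\chi$ be a fixed $C^\infty$ function, equal to 1 near the origin. Take its support in a ball about the origin whose radius is a third of the least distance between the points $x_k$ in (i). Put

$$f(x)=\tfrac12x^TJx+\sum_{k=0}^m\chi(x-x_k)\,(g_k-Jx_k)^T(x-x_k).$$

Then $\nabla f(x_k)=g_k$ for small $\varepsilon$. Since $g_k-Jx_k\to0$, we obtain (c) and uniform convexity. Finally, (a) follows from $s_k^Tg_{k+1}=0$ and $(f(x_{k+1})-f(x_k))/g_k^Ts_k\to1/2$. □

We say that a property of the data *occurs in a run* of a method if it holds for data from Lemma 3.1 with arbitrarily small $\rho$ and all sufficiently small $\varepsilon$. The Hessian of $f$ can then be made uniformly as close to $I$ as we wish. For $\mu=2$, the matrix $H^{(1)}$ is the one that method 1 computes after these $m$ iterations.

We choose $K$ as follows. Let $\Omega_0$ be a real matrix of order $\ell\le\lceil n/2\rceil$. Form $\Omega\in\mathcal R^{n\times n}$ by placing $\Omega_0$ in the rows and columns $0,2,\dots,2\ell-2$, with zeros elsewhere. Put $K=\Lambda_n\Omega-\Omega^T\Lambda_n$, and extend it by zeros to order $m$ when applying Lemma 3.1. For small $\varepsilon$, the resulting data satisfy the assumptions of Section 2, and

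$$F=0,\qquad C-C^T=\varepsilon K,\qquad C\to\Lambda_n^2\quad(\varepsilon\to0).$$

As $\varepsilon\to0$, the violations are governed by the linear equation

$$\Lambda_nD_0-D_0^T\Lambda_n=K.\tag{3.2}$$

**Lemma 3.2.** *(a) For every solution $D_0$ of (3.2) there are $Z_\varepsilon\in\mathcal S_n$ with $\Gamma(Z_\varepsilon)/\varepsilon^2\to D_0^TD_0$.*

*(b) If $\operatorname{Tr}\Gamma(Z_\varepsilon)=O(\varepsilon^2)$ along a sequence $\varepsilon\to0$, then along a subsequence $\Gamma(Z_\varepsilon)/\varepsilon^2\to D_0^TD_0$ for some solution $D_0$ of (3.2).*

**Proof.** If $Z^{-1}=U^TU$, then $\Gamma(Z)=D^TD$ with $D=U^{-T}(C-U^TU)$.

(a) Let $R=((C+C^T)/2)^{1/2}$ and $U=R-\varepsilon D_0/2$. Then $R\to\Lambda_n$ and

$$C-U^TU=\tfrac\varepsilon2\big(K+RD_0+D_0^TR\big)+O(\varepsilon^2)=\varepsilon\Lambda_nD_0+o(\varepsilon).$$

Thus $D/\varepsilon\to D_0$.

(b) Let $U=Z_\varepsilon^{-1/2}$. We have $D=O(\varepsilon)$ and $C=U^2+UD$. Hence $U$ is bounded, and $U\to\Lambda_n$. Since $UD-D^TU=\varepsilon K$, every limit point of $D/\varepsilon$ solves (3.2). □

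One solution of (3.2) is $\Omega$. The equations decouple into pairs of entries $(i,j),(j,i)$, so the solution $D_*$ of least Frobenius norm is

$$(D_*)_{ij}=\frac{\rho^{2i}\Omega_{ij}-\rho^{i+j}\Omega_{ji}}{\rho^{2i}+\rho^{2j}}.$$

Every solution satisfies

$$\|D_0\|_F^2=\|D_*\|_F^2+\|D_0-D_*\|_F^2.\tag{3.3}$$

As $\rho\to0$, the matrix $D_*$ tends to the strictly upper triangular part $\Omega^+$ of $\Omega$. For fixed $\rho$ and $\varepsilon\to0$, Lemma 3.2 and (3.3) give

$$\Gamma(Z_1)/\varepsilon^2\to D_*^TD_*,\qquad\nu_F/\varepsilon^2\le\|\Omega^T\Omega\|_F+o(1),\qquad\nu_S/\varepsilon^2\le\|\Omega\|^2+o(1).\tag{3.4}$$

### 3.2 Three examples

The first example limits all admissible matrices, however they are computed.

**Theorem 3.1.** *Let $0\le\eta\le1$ and $\lambda=\ln\min[n,1/\eta]>2\pi$. The following property occurs in a run of either method: every admissible $H$ with $\operatorname{Tr}\Delta(H)\le(1+\eta)\nu_T$ satisfies*

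$$\|\Delta(H)\|\ge(\lambda/\pi-2)^2\,\nu_S>0.$$

**Proof.** Let $\ell=\min[\lceil n/2\rceil,\lfloor1/\eta\rfloor]$, so that $\ell\ge e^\lambda/2$ and $\eta\ell\le1$. Let $\Omega_0$ have zero diagonal and off-diagonal entries $1/(\pi(j-i))$. Hilbert's inequality gives $\|\Omega\|\le1$. Testing the upper part of $\Omega_0$ with the vector of ones, we get

$$\|\Omega^+\|\ge\frac1{\pi\ell}\sum_{d=1}^{\ell-1}\frac{\ell-d}d\ge\frac{\ln\ell-1}\pi>\frac\lambda\pi-1 .$$

Fix any $\rho$ so small that $\|D_*\|>\lambda/\pi-1$. Since $K\neq0$, we have $\nu_S>0$.

Suppose that the property fails for a sequence $\varepsilon\to0$. By Lemma 2.1, Lemma 3.2(b) and (3.4), there is a solution $D_0$ of (3.2) with

$$\|D_0\|_F^2\le(1+\eta)\|D_*\|_F^2,\qquad\|D_0\|\le\lambda/\pi-2 .$$

Then (3.3) gives $\|D_0-D_*\|^2\le\eta\|D_*\|_F^2\le\eta\|\Omega\|_F^2\le\eta\ell\le1$. Hence $\|D_*\|\le\lambda/\pi-1$, a contradiction. □

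The second example shows that the constant in (1.2) cannot be reduced. It uses test functions of the Gohberg–Krupnik type [5] and their Toeplitz matrices, as in [12].

**Theorem 3.2.** *For every $c<2$ and all sufficiently large $n$, the inequality $\|\Delta(H^{(1)})\|_F>c\,\nu_F$ occurs in a run of method 1.*

**Proof.** By (3.4) and $D_*\to\Omega^+$, it suffices to find $\Omega_0$ with $\|(\Omega^+)^T\Omega^+\|_F>c\,\|\Omega^T\Omega\|_F$. For $0<r<1$ and $|z|=1$ put

$$\phi(z)=\Big(\frac{1+rz}{1-rz}\Big)^{1/4},\qquad p=\phi-\bar\phi/\sqrt2 .$$

Since $|\arg\phi|\le\pi/8$, we have

$$|p|^2=|\phi|^2\big(3/2-\sqrt2\cos(2\arg\phi)\big)\le|\phi|^2/2 .$$

The Fourier coefficients $\hat p_j$ are real and absolutely summable. Let $(\Omega_0)_{ij}=\hat p_{j-i}$, with $\ell=\lceil n/2\rceil$. The strictly upper triangular part of $\Omega_0$ is the Toeplitz matrix of $\phi-1$.

For the Toeplitz matrices $T$ of a function with real, absolutely summable coefficients, $\ell^{-1}\operatorname{Tr}(T^TT)^2$ tends to the fourth power of its $L^4$ norm, taken with normalized measure. This follows by expanding the trace and using dominated convergence. Therefore

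$$\lim_{n\to\infty}\frac{\|(\Omega^+)^T\Omega^+\|_F}{\|\Omega^T\Omega\|_F}=\frac{\|\phi-1\|_{L^4}^2}{\|p\|_{L^4}^2}\ge2\Big(1-\frac1{\|\phi\|_{L^4}}\Big)^2 .$$

The right side tends to 2 as $r\to1$, because $|1+z|/|1-z|$ is not integrable on the circle. □

The third example shows the price of the recursive constraints that define $H^{(2)}$.

**Theorem 3.3.** *Let $m=5$ and $\mu=2$. For every $c>0$, the inequality $\|\Delta(H^{(2)})\|>c\,\nu_T>0$ occurs in a run of method 2. Thus $H^{(2)}$ is not within any finite factor of the minimum in any of the three norms.*

**Proof.** Let the only nonzero entry of $\Omega$ be $\Omega_{02}=1$. Then $\nu_T\le\varepsilon^2(1+o(1))$ by Lemma 3.2(a). The matrix $D=L_A-U_A^T$ is strictly lower triangular, and

$$\Delta(H^{(2)})=D^TD,\qquad U_AD-D^TU_A^T=\varepsilon K,\qquad U_A\to\Lambda_5 .$$

The map $D\mapsto\Lambda_5D-D^T\Lambda_5$ is a linear bijection from the strictly lower triangular matrices onto the skew-symmetric ones. Hence $D/\varepsilon$ tends to the preimage of $K$, whose only nonzero entry is $-\rho^{-2}$, in position $(2,0)$. So $\|\Delta(H^{(2)})\|/\varepsilon^2\to\rho^{-4}$, which exceeds $c$ for small $\rho$. The last assertion follows from $\|\Delta\|\le\|\Delta\|_F\le\operatorname{Tr}\Delta$. □

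The experiments in [15] use $m=5$ and $\varepsilon_F=10^{-7}$. Method 2 accepts our data for small $\varepsilon$ if $\rho^8>\varepsilon_F\operatorname{Tr}\Lambda_5^2$. This holds for $\rho=1/7$, so a factor above 2400 occurs with the published parameters.

## 4 Upper bounds

We return to arbitrary data satisfying the assumptions of Section 2, and number rows and columns from one.

### 4.1 Comparison with a linear problem

Fix $Z\in\mathcal S_n$ and put

$$U=Z^{-1/2},\qquad V=Z^{1/2}C,\qquad D=V-U,\qquad M=V+U .$$

Then $\Gamma=\Gamma(Z)=D^TD+F$. Let $\omega\ge1$ be a nondecreasing function and $W=\omega(\Gamma)$. We call $Z$ *$\omega$-stationary* if $DWM^T$ is skew-symmetric.

Part (a) of the next lemma bounds every competing violation from below by a residual of a symmetric Procrustes problem [7]. The competitor need not be close to $Z$.

**Lemma 4.1.** *(a) For every $Z'\in\mathcal S_n$ there is a symmetric $G$ such that $E=D+GM$ satisfies $E^TE+F\preceq\Gamma(Z')$.*

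*(b) If $Z$ is a local minimizer of $\operatorname{Tr}\psi(\Gamma(\cdot))$, where $\psi\in C^1$ and $\psi'=\omega$, then $Z$ is $\omega$-stationary.*

**Proof.** For $P=UZ'U\in\mathcal S_n$ we have

$$\Gamma(Z')-F=V^TPV+U^TP^{-1}U-C-C^T=(PV-U)^TP^{-1}(PV-U).\tag{4.1}$$

(a) Let $G=(P-I)(P+I)^{-1}$. Then $E=2(P+I)^{-1}(PV-U)$, and the assertion follows from $4(P+I)^{-2}\preceq P^{-1}$.

(b) By (4.1), the gradient of $\operatorname{Tr}\psi(\Gamma(Z'))$ with respect to $P$ at $P=I$ is

$$VWV^T-UWU^T=\tfrac12\big(DWM^T+MWD^T\big),$$

and it must vanish. □

Let $Z$ be $\omega$-stationary and let $E,G$ correspond to some $Z'$. Take a singular value decomposition $M=O_1\operatorname{diag}[\tau_1,\dots,\tau_n]O_2^T$. We transform $M,D,E$ by $O_1^T(\cdot)O_2$, the matrix $G$ by $O_1^T(\cdot)O_1$, and $F,W,\Gamma,\Gamma(Z')$ by $O_2^T(\cdot)O_2$. This preserves their singular values and the relations between them, so we may assume that $M=\operatorname{diag}[\tau_1,\dots,\tau_n]$. Put

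$$\bar D=\begin{bmatrix}D\\F^{1/2}\end{bmatrix},\qquad\bar E=\begin{bmatrix}E\\F^{1/2}\end{bmatrix},$$

$$P_1=DWD^T,\qquad P_2=\Gamma W,\qquad Q_1=EWD^T,\qquad Q_2=\bar E^T\bar DW .$$

Then $\bar D^T\bar D=\Gamma$, $\bar E^T\bar E\preceq\Gamma(Z')$, and $P_1,P_2$ are symmetric positive semidefinite. Further define

$$c_{ij}=\frac{\tau_i}{\sqrt{\tau_i^2+\tau_j^2}},\qquad\Phi_{ij}=2c_{ij}c_{ji},$$

with $c_{ij}=1/\sqrt2$ if $\tau_i=\tau_j=0$. This convention is the limit obtained by adding the same small positive number to all $\tau_i$. Note that $c_{ij}^2+c_{ji}^2=1$.

**Lemma 4.2.** *The matrix $\Phi$ is positive semidefinite with unit diagonal. Moreover, $\operatorname{Tr}Q_2=\operatorname{Tr}P_2$, and for all $i,j$*

$$c_{ij}(Q_1)_{ij}+c_{ji}(Q_2)_{ij}=c_{ij}(P_1)_{ij}+c_{ji}(P_2)_{ij}.\tag{4.2}$$

**Proof.** If all $\tau_i>0$, then $\Phi$ is the Gram matrix of the unit vectors $\sqrt2\,\tau_i\exp(-\tau_i^2t)$ in $L^2(0,\infty)$. The general case follows by continuity.

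Let $\Theta=GDW$. We have $Q_2-P_2=M\Theta$, and stationarity gives $Q_1-P_1=GMWD^T=-\Theta M$. Since $c_{ij}\tau_j=c_{ji}\tau_i$, we obtain (4.2). Finally, $\operatorname{Tr}M\Theta=\operatorname{Tr}(G\cdot DWM^T)=0$, because $G$ is symmetric and $DWM^T$ is skew-symmetric. □

### 4.2 The Frobenius norm

The following proof adapts the idea behind the Schatten 4-norm estimate in [12], with (4.2) in place of triangularity.

**Theorem 4.1.** *The first update satisfies $\|\Delta(H^{(1)})\|_F\le2\,\nu_F$.*

**Proof.** By Lemma 4.1(b), $Z=Z_1$ is stationary for $\omega\equiv1$, so that $W=I$. Choose $Z'$ with $\|\Gamma(Z')\|_F=\nu_F$. By (4.2) and the Cauchy–Schwarz inequality,

$$\|Q_1\|_F^2+\|Q_2\|_F^2\ge\sum_{i,j}\big(c_{ij}(P_1)_{ij}+c_{ji}(P_2)_{ij}\big)^2=\tfrac12\|DD^T\|_F^2+\tfrac12\|\Gamma\|_F^2+\langle\Phi\circ P_1,P_2\rangle .$$

The equality uses the symmetry of $P_1$ and $P_2$. The last term is nonnegative by the Schur product theorem. Comparing blocks, we also have

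$$\|\Gamma\|_F^2=\|\bar D\bar D^T\|_F^2=\|DD^T\|_F^2+2\|F^{1/2}D^T\|_F^2+\|F\|_F^2,$$

$$\|\bar E\bar D^T\|_F^2\ge\|Q_1\|_F^2+\|F^{1/2}D^T\|_F^2+\|F\|_F^2 .$$

These three relations give

$$\|\Gamma\|_F^2\le\|\bar E\bar D^T\|_F^2+\|\bar E^T\bar D\|_F^2=\langle\bar E^T\bar E,\bar D^T\bar D\rangle+\langle\bar E\bar E^T,\bar D\bar D^T\rangle\le2\,\nu_F\|\Gamma\|_F .\qquad\square$$

### 4.3 The spectral norm

If $\nu_S=0$, then $\Delta(H^{(1)})=0$ and there is nothing to improve. Otherwise we multiply $S$ and $Y$ by a common factor so that $\nu_S=1$. This changes neither the admissible matrices, nor $H^{(1)}$, nor ratios of violations.

The constant $\pi$ enters through the following lemma. It is a finite-dimensional form of the classical eigenvalue count for dissipative Volterra operators, see [4], and we include a proof.

**Lemma 4.3.** *Let $\Pi$ be a real orthogonal projector of rank $k\geq1$, let $K$ be real and skew-symmetric, and suppose that all eigenvalues of $\Pi+K$ are real and nonnegative. Then $\sigma_{i+2k}(\Pi+K)\le2k/(\pi i)$ for $1\le i\le n-2k$.*

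**Proof.** Fix $r>0$. Let $\alpha_j$ be the eigenvalues of $\Pi+K$, so that $\sum\alpha_j=k$. Let $\beta_j$ be the eigenvalues of the Hermitian matrix $R=I+\mathrm irK$. Write $\Pi=OO^T$ with $O\in\mathcal R^{n\times k}$. For $t>0$,

$$\prod_j\frac{1+\mathrm i(r\alpha_j+t)}{\beta_j+\mathrm it}=\frac{\det(R+\mathrm itI+\mathrm ir\Pi)}{\det(R+\mathrm itI)}=\det\big(I_k+\mathrm ir\,O^T(R+\mathrm itI)^{-1}O\big).$$

The last matrix has the positive definite Hermitian part $I_k+rt\,O^T(R^2+t^2I)^{-1}O$. Its eigenvalues therefore lie in the open right half-plane. The sum of their principal arguments is continuous in $t$, is at least $-k\pi/2$, and tends to zero as $t\to\infty$. It equals

$$\sum_j\arg\big(1+\mathrm i(r\alpha_j+t)\big)-\sum_j\arg(\beta_j+\mathrm it),$$

because this expression is also continuous, has the same limit, and agrees with it modulo $2\pi$. Letting $t\to0$, we obtain

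$$\pi\,\#\{j:\beta_j<0\}\le\sum_j\arctan(r\alpha_j)+k\pi/2\le rk+k\pi/2 .$$

The spectrum of $\mathrm iK$ is symmetric about zero. Hence at most $2rk/\pi+k$ singular values of $K$ exceed $1/r$. As $r$ is arbitrary, $\sigma_{i+k}(K)\le2k/(\pi i)$. Finally, $\sigma_{i+2k}(\Pi+K)\le\sigma_{i+k}(K)$ by Weyl's inequality. □

For an $\omega$-stationary $Z$, let $d_i=\sigma_i(\bar D)$ and $w_i=d_i\,\omega(d_i^2)$. Both sequences are nonincreasing. The matrix $\Gamma$ has eigenvalues $d_i^2$, the matrix $P_2$ has eigenvalues $d_iw_i$, and $\bar DW$ has singular values $w_i$.

**Lemma 4.4.** *If $Z$ is $\omega$-stationary and $\nu_S=1$, then for $1\le k\le n$*

$$d_kw_k\le(1+\sqrt6)\Big(\frac1k\sum_{i\le k}w_i^2\Big)^{1/2}+\frac2\pi\sum_{i>k}\frac{w_i}i .\tag{4.3}$$

**Proof.** Choose $Z'$ with $\|\Gamma(Z')\|=1$. Then $\|\bar E\|\le1$, so $\sigma_i(Q_1)\le w_i$ and $\sigma_i(Q_2)\le w_i$. Let $\Pi$ be the orthogonal projector onto $k$ leading eigenvectors of $P_2$. Define $T_1=\Phi\circ\Pi$ and $(T_2)_{ij}=2c_{ji}^2\Pi_{ij}$. Then

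$$0\preceq T_1\preceq I,\qquad\operatorname{Tr}T_1=k,\qquad T_2+T_2^T=2\Pi,\qquad\|T_2\|_F^2\le4\sum_{i,j}c_{ji}^2\Pi_{ij}^2=2k .$$

Multiply (4.2) by $2c_{ji}\Pi_{ij}$ and sum over $i,j$. Using $\langle T_1,P_1\rangle\ge0$ and von Neumann's trace inequality, we get

$$k\,d_kw_k\le\langle\Pi,P_2\rangle=\langle T_2,P_2\rangle\le\langle T_1,Q_1\rangle+\langle T_2,Q_2\rangle\le\sum_i\big(\sigma_i(T_1)+\sigma_i(T_2)\big)w_i .$$

With $r_k=(\sum_{i\le k}w_i^2)^{1/2}$ we have

$$\sum_i\sigma_i(T_1)w_i\le\sum_{i\le k}w_i\le\sqrt k\,r_k,\qquad\sum_{i\le3k}\sigma_i(T_2)w_i\le\sqrt{2k}\cdot\sqrt3\,r_k .$$

If all $\tau_i>0$, then $T_2=M^{-1}T_1M$. By continuity, $T_1$ and $T_2$ always have the same eigenvalues. So Lemma 4.3 applies to $T_2$ and gives

$$\sum_{i>3k}\sigma_i(T_2)w_i\le\frac{2k}\pi\sum_{i>k}\frac{w_i}i .$$

Adding the three estimates and dividing by $k$ yields (4.3). □

We solve (4.3) by comparison with an explicit function. For a parameter $h\ge1$ put

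$$a=\frac{1+h^{-1/2}}\pi,\qquad v_0=5(1+\sqrt h),\qquad\gamma=\gamma(h)=v_0+ah\le\frac h\pi+6\sqrt h+5,\tag{4.4}$$

and define the continuous increasing function

$$v(\xi)=\begin{cases}v_0e^{\xi/2},&\xi\le0,\\v_0+a\xi,&0\le\xi\le h,\\\gamma e^{(\xi-h)/4},&\xi\ge h.\end{cases}$$

**Lemma 4.5.** *Let $\nu_S=1$, let $\omega=1$ on $[0,\gamma^2]$, and let $Z$ be $\omega$-stationary. Put $q=\sum_iw_i^2$ and $\xi_i=\ln(q/i)$. Then $w_i\le v(\xi_i)$ for all $i$.*

**Proof.** Note that $\gamma\ge v_0\ge8a$. For $0\le\xi\le h$ we have

$$\int_{-\infty}^\xi v=2v_0+\frac{v(\xi)^2-v_0^2}{2a}\le\frac{v(\xi)^2}{2a}.$$

For $\xi>h$ the integral is at most $\gamma^2/(2a)+4(v(\xi)-\gamma)\le\gamma\,v(\xi)/(2a)$. Thus

$$\int_{-\infty}^\xi v\le\frac{v(\xi)\min[v(\xi),\gamma]}{2a},\qquad\xi\ge0.\tag{4.5}$$

Let $k$ maximize $w_i/v(\xi_i)$, and suppose that the maximum $\theta$ exceeds 1. Since $w_k\le\sqrt{q/k}=e^{\xi_k/2}$, we must have $\xi_k>0$. Put $u=\min[v(\xi_k),\gamma]\ge v_0$.

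On $[0,\infty)$ the logarithmic derivative of $v$ is at most $1/4$. Hence $w_i\le\theta v(\xi_i)\le(k/i)^{1/4}w_k$ for $i\le k$, and so $\sum_{i\le k}w_i^2\le2kw_k^2$. Further, by monotonicity and (4.5),

$$\sum_{i>k}\frac{w_i}i\le\theta\int_k^\infty v\big(\ln(q/t)\big)\frac{dt}t=\theta\int_{-\infty}^{\xi_k}v\le\frac{w_ku}{2a}.$$

Insert these estimates into (4.3) and divide by $w_k$. Since $\sqrt2(1+\sqrt6)<5$ and $1/(\pi a)=1-5/v_0$, we obtain

$$d_k<5+(1-5/v_0)\,u\le u .$$

In particular $d_k<\gamma$. Therefore $w_k=d_k<v(\xi_k)$, which contradicts $\theta>1$. □

We can now define the new update. Given $0<\eta\le1$, let

$$h_\eta=\ln(1/\eta)+2\ln\big(1+\ln(1/\eta)\big)+12,\qquad\gamma=\gamma(h_\eta),$$

$$\psi(t)=\begin{cases}t,&t\le\gamma^2,\\\gamma^2-\ln(\gamma^2+1-t),&\gamma^2<t<\gamma^2+1.\end{cases}$$

With the data scaled so that $\nu_S=1$, let $H^{[\eta]}$ be the admissible matrix (2.1) whose block $Z$ solves

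$$\min_{Z\in\mathcal S_n}\operatorname{Tr}\psi(\Gamma(Z))\quad s.t.\quad\|\Gamma(Z)\|<\gamma^2+1.\tag{4.6}$$

The feasible set is open and nonempty. Since $\psi(t)\ge t$ and $\psi(t)\to\infty$ as $t\to\gamma^2+1$, the sublevel sets are compact, so a solution exists. Both (4.6) and the computation of $\nu_S$ involve only matrices of order $n$. If $\nu_S=0$, we set $H^{[\eta]}=H^{(1)}$.

**Theorem 4.2.** *(a) The first update satisfies $\|\Delta(H^{(1)})\|\le\gamma(\max[1,\ln n])^2\,\nu_S$.*

*(b) For $0<\eta\le1$,*

$$\operatorname{Tr}\Delta(H^{[\eta]})\le(1+\eta)\,\nu_T,\qquad\|\Delta(H^{[\eta]})\|\le\big(\gamma(h_\eta)^2+1\big)\,\nu_S .$$

**Proof.** We may assume that $\nu_S=1$.

(a) Apply Lemma 4.5 with $Z=Z_1$, $\omega\equiv1$ and $h=\max[1,\ln n]$. Here $q=\nu_T\le n\nu_S=n$, so $d_1=w_1\le v(\ln n)\le\gamma(h)$.

(b) The spectral bound is the constraint in (4.6). The function $\omega=\psi'$ is continuous, nondecreasing, and equal to 1 on $[0,\gamma^2]$. By Lemma 4.1(b), we can apply Lemma 4.5 with $h=h_\eta$.

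Let $j=qe^{-h}$. If $w_i\ne d_i$, then $w_i>\gamma$. Lemma 4.5 then forces $\xi_i>h$, that is $i<j$, and gives $w_i^2\le\gamma^2\sqrt{j/i}$. Consequently

$$q\le\operatorname{Tr}\Gamma+\gamma^2\sum_{i<j}\sqrt{j/i}\le\operatorname{Tr}\Gamma+2\gamma^2e^{-h}q .$$

Since $\gamma\le11h\le132(1+\ln(1/\eta))$, we have $2\gamma^2e^{-h}\le2\cdot132^2e^{-12}\eta<\eta/2$. Hence

$$q\le\frac{\operatorname{Tr}\Gamma}{1-\eta/2}\le(1+\eta)\operatorname{Tr}\Gamma .$$

Now use Lemma 4.2 with the competitor $Z'=Z_1$, for which $\|\bar E\|_F^2\le\nu_T$. We obtain

$$\operatorname{Tr}\Gamma\le\operatorname{Tr}P_2=\operatorname{Tr}Q_2\le\|\bar E\|_F\,\|\bar DW\|_F\le\sqrt{\nu_Tq}\le\sqrt{(1+\eta)\,\nu_T\operatorname{Tr}\Gamma},$$

which gives the trace bound. □

Combining the lower and upper bounds gives (1.3).

**Theorem 4.3.** *There is an absolute constant $c_0$ such that, for all $n\ge1$ and $0\le\eta\le1$, with $\lambda=\ln\min[n,1/\eta]$,*

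$$\frac\lambda\pi-2\le\sqrt{\kappa(n,\eta)}\le\frac\lambda\pi+c_0\big(1+\sqrt\lambda\,\big).$$

**Proof.** The lower bound is trivial for $\lambda\le2\pi$ and follows from Theorem 3.1 otherwise. For the upper bound, use (4.4) with Theorem 4.2(a) if $n\le1/\eta$, and with Theorem 4.2(b) if $n>1/\eta$. □

## 5 Conclusions

The closed-form update $H^{(1)}$ of [15] can be improved by at most the factor 2 in the Frobenius norm and by at most $(\pi^{-2}+o(1))\ln^2n$ in the spectral norm. Both factors are asymptotically attained. Allowing a relative loss $\eta$ in the trace replaces $n$ by $\min[n,1/\eta]$ in the spectral factor, and no admissible update has a better leading term. The update $H^{(2)}$ has no finite guarantee when the tolerances may be arbitrarily small, and it can lose a factor above 2400 with the published ones.

The logarithmic bounds are asymptotic. For small memories the elementary estimate $\|\Delta(H^{(1)})\|\le n\nu_S$ is better than Theorem 4.2(a). Our results concern the violation of the QN equations only, and we make no claim about the convergence or numerical efficiency of a method based on $H^{[\eta]}$.

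## References

[1] J.R. Angelos, C.C. Cowen, S.K. Narayan: *Triangular truncation and finding the norm of a Hadamard multiplier*, Linear Algebra Appl. 170 (1992) 117-135.

[2] J.-C. Bourin, E.-Y. Lee: *Diagonal and off-diagonal blocks of positive definite partitioned matrices*, arXiv:2307.02034, 2023. (Related sharp inequalities for positive block matrices; not used here.)

[3] C. Foias, A.E. Frazho, I. Gohberg, M.A. Kaashoek: Metric Constrained Interpolation, Commutant Lifting and Systems, Birkhäuser, Basel, 1998.

[4] I.C. Gohberg, M.G. Krein: Theory and Applications of Volterra Operators in Hilbert Space, AMS, Providence, 1970.

[5] I. Gohberg, N. Krupnik: *Norm of the Hilbert transformation in the $L_p$ space*, Funct. Anal. Appl. 2 (1968) 180-181.

[6] S. Gratton, V. Malmedy, Ph.L. Toint: *Quasi-Newton updates with weighted secant equations*, Optim. Methods Softw. 30 (2015) 748-755.

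[7] N.J. Higham: *The symmetric Procrustes problem*, BIT 28 (1988) 133-143.

[8] R.A. Horn, C.R. Johnson: Matrix Analysis, 2nd ed., Cambridge University Press, 2013.

[9] V. Kaftal, D. Larson, G. Weiss: *Quasitriangular subalgebras of semifinite von Neumann algebras are closed*, J. Funct. Anal. 107 (1992) 387-401.

[10] M. Lee, Y. Sun: *Advancing multi-secant quasi-Newton methods for general convex functions*, arXiv:2504.07330, 2025.

[11] R. Mathias: *The Hadamard operator norm of a circulant and applications*, SIAM J. Matrix Anal. Appl. 14 (1993) 1152-1167.

[12] S. Neuwirth, É. Ricard: *Transfer of Fourier multipliers into Schur multipliers and sumsets in a discrete group*, Canad. J. Math. 63 (2011) 1161-1187.

[13] R.B. Schnabel: *Quasi-Newton Methods Using Multiple Secant Equations*, Technical Report CU-CS-247-83, University of Colorado at Boulder, 1983.

[14] D. Scieur, L. Liu, T. Pumir, N. Boumal: *Generalization of quasi-Newton methods: application to robust symmetric multisecant updates*, arXiv:2011.03358, 2020.

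[15] J. Vlček, L. Lukšan: *Two limited-memory optimization methods with minimum violation of the previous quasi-Newton equations*, Report V-1280, Prague, ICS AS CR, 2020.
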